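# Delayed coherent feedback of Kerr and $q$-deformed ladder atoms: exact dynamics and characteristic equations for any number of excitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an undriven ladder atom that is coupled directly to a waveguide and receives its own emission back after a delay. We use the standard model with linear dispersion and the rotating-wave approximation. The decay rates and detunings of successive transitions are assumed to obey $\gamma_{j+1}=\gamma_1+q\gamma_j$ and $\delta_{j+1}=U+q\delta_j$ with $q>-1$. This holds for every three-level ladder and for the Kerr oscillator with arbitrary anharmonicity. We show that the evolution of $n$ excitations held by the atom and the loop is then solvable by the Bethe ansatz. The result holds for every $n$ below the number of levels and for every delay, feedback phase and loop attenuation. The propagator is a finite sum of explicit contour integrals. The poles, with their multiplicities, are given by $n$ coupled copies of the one-photon characteristic equation, which yields the exact decay rate and a necessary and sufficient stability test. Conversely, with nonzero feedback, a ladder that violates the assumption has at most one pole whose mode is an exponential polynomial and occupies level $n$.

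## I. Introduction

A coherent feedback loop returns the field emitted by a quantum system to that system without measuring it. Its simplest realization is an emitter in front of a mirror. This has been built with superconducting atoms [3], recently in a regime where the round-trip time $\tau$ matters [4]. With one excitation, the atomic amplitude obeys a scalar delay equation [2]. The method of steps solves it, and its poles are the roots of
$$z+\gamma=\kappa e^{-z\tau},\tag{1}$$
where $\gamma$ is the damping and $\kappa$ is the complex feedback gain.

Ding and Zhang [1] proposed to extend this control-theoretic picture to many excitations. For an $N$-level atom in a cavity, they reduced the amplitudes with an empty waveguide to $N$ delay equations and related their stability to multi-photon emission. A reduction of that form omits the evolution of the other excitations while a photon is in flight, as Section II-C illustrates. The exact equations are transport equations in up to $n$ variables. It is therefore natural to ask whether a nonlinear emitter with delayed feedback has an explicit solution, and an analogue of (1), for every $n$.

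General photon numbers can be treated by cascaded master equations [5] or matrix product states [6]. Analytical solutions concern mainly two excitations [7]–[9]. In particular, Chang [10] recently obtained two-photon linewidths of a Kerr cavity with delayed coupling. For arbitrary excitation number, the bound states of a Bragg chain of two-level atoms were determined in [11], but that construction does not describe the decaying modes. The Bethe ansatz is known for chiral propagation without a loop [12], and it has been applied to a giant atom for two photons in the Markovian approximation [13]. To our knowledge, no exact solution of this kind is known for a nonlinear delayed loop at all photon numbers.

In this paper we give one for the ladders of Assumption 1. They are described by a coupling parameter $q$ and an anharmonicity $U$, and $q=1$ is the Kerr oscillator. Theorem 1 gives the propagator. Theorem 2 shows that the $n$-excitation poles are exactly the sums $z_1+\dots+z_n$ over the solutions of
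$$(z_k+\gamma)\prod_{l\ne k}(z_k-qz_l+\mathrm iU)=\kappa e^{-z_k\tau}\prod_{l\ne k}(qz_k-z_l-\mathrm iU),\qquad 1\le k\le n,\tag{2}$$
with a precise rule for coinciding roots and for multiplicities. Theorem 3 shows that no other directly coupled ladder is solvable in this way. The atom is undriven throughout. The composite atom–cavity node of [1] is not covered.

The method builds on integrable lattice models. The two-body factor in (2) is that of the $q$-boson system [14] and, for $q=1$, that of the semi-discrete polymer moments, for which nested contours were used in [15]. A related solvable model is the Bose–Hubbard chain with one-way hopping [18]. Our sum over permutations and winding numbers is modeled on the ring formulas of Liu, Saenz and Wang [16], and Hecke operators are a standard tool for contact conditions [17]. What is new here is that a physical delay loop has this structure, together with the resulting propagator, the proof that no pole is missed, and the converse.

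Section II presents the model and its solution, and Section III treats stability. Section IV considers general ladders, and Section V concludes. The longer proofs are in the appendices. We use units in which $\hbar$ and the group velocity equal one.

## II. Coherent feedback control of a ladder atom with one delay loop

### A. Amplitude equations

The atom has levels $|j\rangle$, $0\le j<N\le\infty$, and transition frequencies $\omega_j$. In the frame rotating at $\omega_1$, its energies are $E_j=\delta_1+\dots+\delta_j$, where $\delta_j=\omega_j-\omega_1$. It couples to the field through $L=\sum_j\sqrt{\gamma_j}\,|j-1\rangle\langle j|$, with $\gamma_j>0$. Unfolding the waveguide at the mirror gives
$$H=\sum_jE_j|j\rangle\langle j|-\mathrm i\int b^\dagger\partial_xb\,dx+\mathrm i\Big[\big(b^\dagger(0)-\bar r\,b^\dagger(\tau)\big)L-\text{h.c.}\Big],\tag{3}$$
where $r=e^{\mathrm i\omega_1\tau}$ and $\tau>0$. The loop is the interval $0<x<\tau$. The incoming field is the vacuum, and photons beyond $x=\tau$ never return.

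Fix $1\le n<N$. Let $\psi_j(t;s)$ be the amplitude that the atom is in level $j$ and the other $n-j$ excitations are photons in the loop, emitted at times
$$t>s_1>\dots>s_{n-j}>t-\tau .$$
After the shift $s\mapsto s-t$, these amplitudes form a vector in a fixed Hilbert space $\mathcal H_n$, the direct sum of the $L^2$ spaces of these simplices. Its squared norm is the probability that no photon has left.

Put $h_j=\gamma_j+\mathrm iE_j$ and $h_0=\gamma_0=0$. As usual, the field at a contact is the mean of its one-sided values; see [9] for two excitations. Each contact then contributes the damping $\gamma_j/2$. The first contact injects photons into the loop, and the second can reabsorb them. In terms of $f_j=(\gamma_1\cdots\gamma_j)^{1/2}\psi_j$, the Schrödinger equation reads
$$(\partial_t+h_j)f_j(t;s)=r\gamma_j\,f_{j-1}(t;s,t-\tau),\qquad 0\le j\le n,\tag{4a}$$
$$f_{j-1}(t;t,s)=f_j(t;s),\qquad 1\le j\le n.\tag{4b}$$
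We take (4) as the mathematical definition of the model and allow any $|r|\le1$. For almost every $s$, a solution is absolutely continuous in $t$, and the boundary values in (4) are its end-point values.

**Proposition 1.** *Equations (4) define a strongly continuous contraction semigroup $T_n(t)=e^{tA_n}$ on $\mathcal H_n$.*

*Proof.* Let $0\le t\le\tau$ and $t_*=\max(s_1,0)$, with $t_*=0$ if $s$ is empty. Equation (4a) is equivalent to
$$f_j(t;s)=e^{-h_j(t-t_*)}f_j(t_*;s)+r\gamma_j\int_{t_*}^te^{-h_j(t-t')}f_{j-1}(t';s,t'-\tau)\,dt'.$$
Here $f_j(t_*;s)$ is an initial value if $t_*=0$, and equals $f_{j+1}(s_1;s_2,\dots)$ otherwise. Each substitution removes a positive emission time or adds a negative one, so the recursion ends after at most $2n$ steps. This gives a unique solution on $[0,\tau]$, and then for all $t$ by iteration.

Write $\psi_{j-1}^{\rm end}=\psi_{j-1}(t;s,t-\tau)$. Adding the terms from (4a) to the fluxes at both ends of the loop gives
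$$\frac{d}{dt}\|\psi\|^2=-\sum_{j=1}^n\int\Big(\big|\sqrt{\gamma_j}\psi_j-r\psi_{j-1}^{\rm end}\big|^2+(1-|r|^2)\big|\psi_{j-1}^{\rm end}\big|^2\Big)ds\le0 .$$
For bounded data, the solution is bounded, and it differs from the data by $O(t)$ outside a set of measure $O(t)$. Strong continuity follows by density and the continuity of translations in $L^2$. ∎

**Remark 1.** For $|r|=1$, the operator $(J\psi)_{j-1}=\sqrt{\gamma_j}\psi_j-r\psi^{\rm end}_{j-1}$ describes the escape of a photon. Up to a phase, the amplitude for escapes at $t_1<\dots<t_k$ is $T_{n-k}(t-t_k)J\cdots JT_n(t_1)\psi$. The semigroups $T_n$ therefore also determine the emitted multi-photon state.

**Remark 2.** A lossy loop has $|r|<1$. So, in general, does a loop that is the first of several parallel waveguides, with a constant Hermitian coupling matrix $G_W$ as in [1]. A photon of age $x$ then occupies the transverse mode given by the first column of $e^{\mathrm ixG_W}$, and $r=e^{\mathrm i\omega_1\tau}(e^{\mathrm i\tau G_W})_{11}$.

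### B. Exact solution

Write $[j]=1+q+\dots+q^{j-1}$, $[0]=0$, $[j]!=[1]\cdots[j]$ and $[0]!=1$.

**Assumption 1.** There are $\gamma>0$, $q>-1$ and $U\in\mathbb R$ such that
$$\gamma_j=[j]\,\gamma,\qquad \delta_j=[j-1]\,U,\qquad 1\le j\le n .$$

For $n\le2$ this is no restriction. For $q=1$ it describes the Kerr oscillator with Hamiltonian $\frac U2a^{\dagger2}a^2$ and $L=\sqrt\gamma\,a$, at every $n$. We set
$$c=-\mathrm iU,\qquad\kappa=r\gamma,\qquad\text{so that}\quad h_j=[j]\gamma-c\sum_{l<j}[l].$$

Define
$$\Omega_n=\{\theta\in\mathbb R^n:\theta_1>\dots>\theta_n>\theta_1-\tau\},\qquad\rho\theta=(\theta_2,\dots,\theta_n,\theta_1-\tau),$$
and $b_i(z)=z_{i+1}-qz_i-c$. The map $\rho$ preserves $\Omega_n$. Consider two conditions on a function $F$ on $\overline\Omega_n$:
$$(\partial_1+\gamma)F(\theta)=\kappa F(\rho\theta),\tag{5}$$
$$P(\partial)\,b_i(\partial)F=0\quad\text{on }\theta_i=\theta_{i+1}.\tag{6}$$
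Condition (6) is imposed for all $i<n$ and all polynomials $P$ symmetric in $z_i,z_{i+1}$.

On the face $\theta_1=\dots=\theta_j$, condition (6) with $P=1$ gives $\partial_iF=(q^{i-1}\partial_1+c[i-1])F$ for $i\le j$. Hence, on this face,
$$(\partial_1+\dots+\partial_j+h_j)F=[j](\partial_1+\gamma)F=r\gamma_j\,F\circ\rho .\tag{7}$$
Thus $f_j(t;s)=F(t^{(j)},s)$ solves (4), where $t^{(j)}$ denotes $j$ copies of $t$.

We now construct a fundamental solution. Let
$$S(z,z')=-\frac{z-qz'-c}{z'-qz-c},\qquad S(z,z')S(z',z)=1 .$$
For $\theta,u\in\overline\Omega_n$, a permutation $\sigma$ of $\{1,\dots,n\}$ and $m\in\mathbb N_0^n$, put
$$w_i=\theta_i-u_{\sigma(i)}-m_i\tau,\qquad\varepsilon_{ij}=m_j-m_i+\mathbf 1_{\sigma(i)>\sigma(j)}-\mathbf 1_{i>j}=-\varepsilon_{ji}.$$
One may think of an excitation that reaches the atom at time $u_{\sigma(i)}$, makes $m_i$ round trips, and is emitted at time $\theta_i$. It spends the time $w_i$ in the atom.

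If $\theta\in\overline\Omega_n$ and $u\in\Omega_n$, then $\theta_i-\theta_j\ge-\tau\mathbf 1_{i>j}$ and $u_{\sigma(j)}-u_{\sigma(i)}>\tau(\mathbf 1_{\sigma(i)>\sigma(j)}-1)$. Therefore
$$\varepsilon_{ij}>0\ \Longrightarrow\ w_i>w_j .\tag{8}$$
In particular, the relation $\varepsilon_{ij}>0$ has no cycles. We can thus choose radii with $R_i>\gamma$ for all $i$, and $R_j>|q|R_i+|c|$ whenever $\varepsilon_{ij}>0$. Call such radii admissible, and define
$$I_{\sigma,m}(w)=\oint_{|z_i|=R_i}\ \prod_{\varepsilon_{ij}>0}S(z_i,z_j)^{\varepsilon_{ij}}\prod_{i=1}^n\frac{e^{z_iw_i}}{(z_i+\gamma)^{m_i+1}}\frac{dz_i}{2\pi\mathrm i}.\tag{9}$$
The admissible radii form a convex set, so (9) does not depend on their choice. It is entire in $w$ and can be evaluated by finitely many residues. Finally, set $G_0=1$ and
$$G_n(\theta|u)=\sum_{\sigma,m:\ w_1,\dots,w_n\ge0}\kappa^{m_1+\dots+m_n}\,I_{\sigma,m}(w).\tag{10}$$
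This is a finite sum.

**Lemma 1.** *Let $u_1\ge\dots\ge u_n>u_1-\tau$ and $\theta\in\overline\Omega_n$.*

*(a) For each $(\sigma,m)$ there are an index set $K$ and an entire function $\tilde I$ such that*
$$\mathbf 1_{w\ge0}\,I_{\sigma,m}(w)=\tilde I(w)\prod_{k\in K}w_k^{m_k}\mathbf 1_{w_k\ge0}.$$

*(b) $G_n(\cdot|u)$ satisfies (5) and (6) at all points where no difference $\theta_i-u_l$ lies in $\tau\mathbb Z$.*

*(c) $G_n(\theta|u)=0$ if $\theta_n<u_n$. If $\theta_1\le u_1$ and exactly $j$ of the $\theta_i$ equal $u_1$, then*
$$G_n(\theta|u)=[j]\,G_{n-1}(\theta_2,\dots,\theta_n|u_2,\dots,u_n).$$
*In particular, $G_n(0^{(n)}|0^{(n)})=[n]!$.*

The proof is given in Appendix A.

**Theorem 1.** *Let Assumption 1 hold. Split $s=(s^+,s^-)$ into its positive and negative entries, and let $p$ be $n$ minus the length of $s^-$. For every initial state in $\mathcal H_n$ and every $t\ge0$,*
$$f_j(t;s)=\sum_{k=0}^{p}\frac{\kappa^{p-k}}{[k]!}\int G_p\big(t^{(j)},s^+\,\big|\,u,0^{(k)}\big)\,f_k(0;s^-,u-\tau)\,du,\tag{11}$$
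*where the integral is over $\min(t,\tau)>u_1>\dots>u_{p-k}>0$. In particular, if the atom starts in level $n$ and the loop is empty, then*
$$\psi_j(t;s)=\frac{\sqrt{\gamma_{j+1}\cdots\gamma_n}}{[n]!}\;G_n\big(t^{(j)},s\,\big|\,0^{(n)}\big).\tag{12}$$

*Proof.* By uniqueness, it suffices to check that the right side of (11) solves (4) with the given data. It is right-continuous in $t$, and it satisfies (4b) by its form. At $t=0$ we have $p=j$, and only $k=j$ contributes. The initial condition then follows from Lemma 1(c).

Fix $s$ and $u$, and put $u_1=0$ if $u$ is empty. For $t>u_1$ and $i\le j$, the quantity $w_i$ can vanish only if $m_i\ge1$. By Lemma 1(a), the kernel is therefore Lipschitz in $t\ge u_1$, uniformly on bounded sets. So (11) is absolutely continuous in $t$ and may be differentiated almost everywhere. By Lemma 1(b) and (7), applying $\partial_t+h_j$ to the kernel gives
$$r\gamma_j\,G_p\big(t^{(j-1)},s^+,t-\tau\,\big|\,u,0^{(k)}\big).\tag{13}$$

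For $t>\tau$, the list $s^-$ is empty and the integration domain is fixed. Then (13) yields (4a).

For $t<\tau$, the term (13) vanishes by Lemma 1(c), because $t-\tau<0$. There is instead a contribution from the moving boundary $u_1=t$. By Lemma 1(c), it equals
$$\kappa[j]\sum_{k=0}^{p-1}\frac{\kappa^{p-1-k}}{[k]!}\int G_{p-1}\big(t^{(j-1)},s^+\,\big|\,u',0^{(k)}\big)f_k(0;s^-,t-\tau,u'-\tau)\,du',$$
with $u'=(u_2,\dots,u_{p-k})$. This is $r\gamma_jf_{j-1}(t;s,t-\tau)$ as given by (11). For $j=0$ both contributions vanish. ∎

**Remark 3.** For the harmonic oscillator, $S=1$. Then $G_n$ is the permanent of the one-photon solutions $G_1(\theta_i|u_l)$ produced by the method of steps. All effects of the nonlinearity are carried by the factors $S^{\varepsilon_{ij}}$.

### C. Example: the three-level atom

Take $n=2$, arbitrary $\gamma_1,\gamma_2,\delta_2$, and the initial state $|2\rangle$. In (12), the two terms with $m=0$ and the four terms with $m_1+m_2=1$ add up to
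$$\psi_2(t)=e^{-h_2t}+r\gamma_2\,e^{-\gamma_1\tau}\,(t-\tau)e^{-h_2(t-\tau)}\mathbf 1_{t\ge\tau}+O(r^2).$$
This agrees with one direct iteration of (4). The factor $e^{-\gamma_1\tau}$ is the amplitude for the second excitation to stay in the atom during the round trip. A closed equation $\dot\psi_2=-h_2\psi_2+r\gamma_2\psi_2(t-\tau)$ would miss it.

## III. Stability of the feedback network with $n$ excitations

### A. The characteristic equations

We call the $n$-excitation system exponentially stable if $\|T_n(t)\|\le\chi e^{-\alpha t}$ for some $\chi,\alpha>0$. Define
$$g(z,z')=\frac{z-qz'-c}{z-z'},\qquad\Phi_z(\theta)=\sum_\sigma\ \prod_{i<j}g(z_{\sigma(i)},z_{\sigma(j)})\ e^{\sum_iz_{\sigma(i)}\theta_i},\tag{14}$$
$$Y_k=(z_k+\gamma)\prod_{l\ne k}g(z_k,z_l)-\kappa e^{-z_k\tau}\prod_{l\ne k}g(z_l,z_k),\qquad D_p=\sum_{k=1}^nz_k^pY_k .\tag{15}$$
Both $\Phi_z(\theta)$ and $D_p$ are antisymmetric entire functions of $z$ divided by the Vandermonde determinant. They are therefore entire functions of the elementary symmetric polynomials $\mathbf e=(e_1,\dots,e_n)$ of $z$. The characteristic equations are
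$$D_0(\mathbf e)=\dots=D_{n-1}(\mathbf e)=0 .\tag{16}$$
For distinct $z_k$, they are equivalent to $Y_1=\dots=Y_n=0$, which is (2). The multiplicity of a solution is, as usual, the dimension of the ring of holomorphic germs at $\mathbf e$ modulo $D_0,\dots,D_{n-1}$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) The solutions of (16) are isolated, and the spectrum of $A_n$ is the set of their values $e_1=z_1+\dots+z_n$. Each such value $\lambda$ is an eigenvalue. Its algebraic multiplicity is the sum of the multiplicities of the solutions with $e_1=\lambda$.*

*(b) Each solution gives the eigenvector $f_j(0;s)=\Phi_z(0^{(j)},s)$, for which $f_n=[n]!$. Every generalized eigenvector is a finite linear combination of these vectors and their derivatives with respect to $\mathbf e$ at solutions.*

*(c) For each real $\beta$, only finitely many solutions have $\operatorname{Re}e_1\ge\beta$, and*
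$$\lim_{t\to\infty}t^{-1}\log\|T_n(t)\|=\sup\{\operatorname{Re}e_1:\mathbf e\text{ solves (16)}\}.$$
*The $n$-excitation system is exponentially stable if and only if every solution has $\operatorname{Re}e_1<0$.*

The proof is given in Appendix B. Its main point is that $G_n$ becomes smoother with each round trip, so every generalized eigenvector satisfies (6) to all orders. The symmetric differential operators then act on each finite-dimensional generalized eigenspace, and this forces the form (14).

### B. Example: the Kerr oscillator

Let $q=1$, $U\ne0$ and $Q(z)=\prod_k(z-z_k)$. Put
$$W(z)=(z+\gamma)\,Q(z+\mathrm iU)+\kappa e^{-z\tau}Q(z-\mathrm iU).$$
At a simple root $z_k$, the residue of $W/Q$ is $\mathrm iUY_k$. By continuity, $\mathrm iUD_p$ is always the sum of the residues of $z^pW/Q$. So (16) takes the form of a Baxter equation: *the $n$-photon poles are exactly the sums of the roots of those monic polynomials $Q$ of degree $n$ for which $W/Q$ is entire.*

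For $r=1$, a harmonic oscillator can trap any number of photons. The next result gives the rate at which a weak anharmonicity releases them.

**Proposition 2.** *Let $q=1$, $r=1$, $n\ge2$ and $\xi=1/(1+\gamma\tau)$. For fixed $n,\gamma,\tau$ and small $|U|$, the pole with the largest real part is simple and equals*
$$\lambda=-\binom n2\left\{\mathrm iU\xi^2+\frac{U^2}{\gamma}\left((n-1)\xi^3(1-\xi)^2+\frac{\xi(1-\xi)^3(1+3\xi)}{12}\right)\right\}+O(U^3).\tag{17}$$

The proof is given in Appendix C. For $n=2$, the limits $\gamma\tau\ll1$ and $\gamma\tau\gg1$ of (17) agree with Eqs. (9) and (10) of [10] for two coupling points. The rate called $\gamma$ there is half of ours.

**Remark 4.** For large $|U|$, divide (2) by $(\mathrm iU)^{n-1}$ and apply the implicit function theorem in $1/U$. Any $n$ distinct simple roots of $z+\gamma=(-1)^{n-1}\kappa e^{-z\tau}$ then continue to a solution. Along these branches, the photons occupy distinct modes of the one-photon equation, with the feedback phase shifted by $\pi$ when $n$ is even.

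## IV. Coherent feedback control of general ladders

We now drop Assumption 1. An exponential polynomial is a finite sum of terms $P(\theta)e^{z\cdot\theta}$, where $P$ is a polynomial and $z\in\mathbb C^n$. Call an eigenvalue of $A_n$ *of Bethe type* if it has an eigenvector for which $\psi_0$ is an exponential polynomial and $\psi_n\ne0$.

**Theorem 3.** *Let $r\ne0$ and $3\le n<N$. If Assumption 1 holds, then $A_n$ has infinitely many eigenvalues, and all of them are of Bethe type. If it fails, at most one eigenvalue is of Bethe type.*

*Proof.* (1) Suppose that Assumption 1 holds. All eigenvalues are of Bethe type by Theorem 2(b).

Choose distinct positive integers $\nu_k$ with $\nu_k\ne q\nu_l$ for $k\ne l$. For a positive integer $M$, substitute $z_k=(2\pi\mathrm iM\nu_k-\log M)/\tau+y_k$ in (2), solved for $(z_k+\gamma)e^{z_k\tau}$. As $M\to\infty$, the equations converge, locally uniformly in $y$, to
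$$\frac{2\pi\mathrm i\nu_k}{\tau}e^{y_k\tau}=\kappa\prod_{l\ne k}\frac{q\nu_k-\nu_l}{\nu_k-q\nu_l}.$$
This system has a nondegenerate solution, which persists for all large $M$. The imaginary parts of the resulting eigenvalues tend to infinity.

(2) For a general ladder, define $\gamma=\gamma_1$, $q=\gamma_2/\gamma_1-1$, $c=-\mathrm i\delta_2$ and $\kappa=r\gamma$. Let $\lambda$ be of Bethe type, and extend $F=f_0(0;\cdot)$ to $\mathbb R^n$.

Equation (4a) for $j=0$ gives $\sum_i\partial_iF=\lambda F$, and (4b) gives $f_j(t;s)=F(t^{(j)},s)$. In particular, $F(0)\ne0$. Equation (4a) for $j=1$ is (5). Using it to eliminate $F\circ\rho$ from the other equations, we obtain
$$\Big(\partial_1+\dots+\partial_j+\mathrm iE_j-\frac{\gamma_j}{\gamma}\partial_1\Big)F=0\quad\text{on }\theta_1=\dots=\theta_j .\tag{18}$$
These identities extend by analyticity to the full linear subspaces.

Let $F_i$ be the restriction of $b_i(\partial)F$ to $\theta_i=\theta_{i+1}$. Equation (18) for $j=2$ says that $F_1=0$. Iterating (5) gives
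$$\prod_{i=1}^n(\partial_i+\gamma)F=\kappa^ne^{-\lambda\tau}F,$$
so every exponent $z$ occurring in $F$ has $z_1\ne-\gamma$. If $i\ge2$ and $F_{i-1}=0$, then (5) gives $(\partial_1+\gamma)F_i=0$, and hence $F_i=0$. Thus all $F_i$ vanish.

With $\zeta=\partial_1F(0)/F(0)$, it follows that $\partial_iF(0)/F(0)=q^{i-1}\zeta+c[i-1]$. Inserting this in the eigenvalue equation and in (18) gives
$$\lambda=[n]\zeta+c\sum_{l<n}[l],\qquad\Big([j]-\frac{\gamma_j}{\gamma}\Big)\zeta+\mathrm iE_j+c\sum_{l<j}[l]=0\quad(j\le n).$$
Two different eigenvalues of Bethe type give two different values of $\zeta$. Both coefficients of the second equation must then vanish for every $j\le n$. This is Assumption 1. ∎

## V. Conclusion

For the Kerr oscillator and the other ladders of Assumption 1, the two basic tools of one-photon delayed feedback extend exactly to $n$ excitations. The method of steps becomes formula (11), and the characteristic equation becomes the system (16), which accounts for every pole. Theorem 3 shows that these are all the directly coupled ladders with this kind of solution. Continuous driving, and nodes containing both an atom and a cavity mode, remain outside the present results.

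## Appendix A. Proof of Lemma 1

(a) Let $K$ be the set of $k$ with $\varepsilon_{kj}\le0$ for all $j$. By (8) and continuity, $\varepsilon_{ij}>0$ implies $w_i\ge w_j$. Since this relation has no cycles, every index outside $K$ is joined by a descending chain to an element of $K$. Hence $w\ge0$ if and only if $w_k\ge0$ for all $k\in K$.

For $k\in K$, we may let $R_k\to\infty$ with the other radii fixed. The variable $z_k$ enters the two-body factors only through positive powers of $S(z_j,z_k)$, which tends to $q$. For $l<m_k$, the integrand of $\partial_{w_k}^lI_{\sigma,m}$ at $w_k=0$ is thus $O(R_k^{-2})$, and the integral vanishes. So $I_{\sigma,m}$ is divisible by $\prod_{k\in K}w_k^{m_k}$.

(b) Near the points considered, the set of terms in (10) is constant. We may therefore differentiate term by term.

To prove (5), note that $\partial_1+\gamma$ multiplies the integrand by $z_1+\gamma$. If $m_1=0$, then $\varepsilon_{1j}\ge0$ for all $j$. The only remaining denominators containing $z_1$ are then $z_j-qz_1-c$ with $\varepsilon_{1j}>0$. They do not vanish for $|z_1|\le R_1$, so the term is zero.

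If $m_1\ge1$, put
$$\tilde\sigma=(\sigma(2),\dots,\sigma(n),\sigma(1)),\qquad\tilde m=(m_2,\dots,m_n,m_1-1).$$
At the point $\rho\theta$, this pair has $\tilde w=(w_2,\dots,w_n,w_1)$. For $i,j\ge2$ we have $\tilde\varepsilon_{i-1,j-1}=\varepsilon_{ij}$ and
$$\tilde\varepsilon_{n,j-1}=m_j-(m_1-1)+\mathbf 1_{\sigma(1)>\sigma(j)}-1=\varepsilon_{1j}.$$
After a cyclic renaming of the variables, the differentiated term is $\kappa$ times the term $(\tilde\sigma,\tilde m)$ of $G_n(\rho\theta|u)$. This correspondence is a bijection, which proves (5).

To prove (6), let $\theta_i=\theta_{i+1}$. Pair $(\sigma,m)$ with the term obtained by exchanging entries $i$ and $i+1$ of both $\sigma$ and $m$. The two terms occur in (10) together. In the second one, exchange the names of $z_i$ and $z_{i+1}$. Its exponents $\varepsilon$ then agree with those of the first, except that $\varepsilon_{i,i+1}$ is lowered by one.

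The two terms have common admissible radii. Indeed, apply (8) to both, with this $\theta$ and any $u\in\Omega_n$, and let the radii grow rapidly as $w_l$ decreases.

After $P(\partial)b_i(\partial)$ is applied, the sum of the two integrands contains the factor
$$(z_{i+1}-qz_i-c)\,S(z_i,z_{i+1})+(z_i-qz_{i+1}-c)=0 .$$
This proves (6).

(c) If $\theta_n<u_n$, then $w_n<0$ for all $(\sigma,m)$, and the sum is empty.

Now let $\theta_1\le u_1$. All differences $\theta_i-u_l$ are less than $\tau$, so only $m=0$ occurs. The index $k=\sigma^{-1}(1)$ must satisfy $k\le j$. Then $w_k=0$ and $\varepsilon_{lk}=\mathbf 1_{l<k}$. Letting $R_k\to\infty$, we get
$$\oint\frac{dz_k}{2\pi\mathrm i\,(z_k+\gamma)}\prod_{l<k}S(z_l,z_k)=q^{k-1}.$$
For each $k\le j$, the remaining integrals sum to $G_{n-1}(\theta_2,\dots,\theta_n|u_2,\dots,u_n)$. Summing over $k$ gives the factor $[j]$. ∎

## Appendix B. Proof of Theorem 2

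Let $\Lambda=\mathbb C[e_1,\dots,e_n]$ be the ring of symmetric polynomials, and let $\mathbf 1=(1,\dots,1)$. Since $q>-1$, we have $[n]!\ne0$.

*Step 1: Compactness.* For $t\ge\tau$, formula (11) represents $T_n(t)$ by a bounded kernel on a finite measure space. Hence $T_n(t)$ is compact.

We use the following facts about eventually compact semigroups [19, Section V.3]. The spectrum of the generator consists of eigenvalues of finite algebraic multiplicity. Only finitely many lie in any right half-plane. The growth bound is the supremum of their real parts. Thus (c) follows from (a).

*Step 2: Generalized eigenvectors satisfy (5) and (6).* Let $\mathcal E_\lambda$ be the generalized eigenspace of $A_n$ at $\lambda\in\mathbb C$. Let $\mathcal F_\lambda$ be the space of smooth functions on $\overline\Omega_n$ that satisfy (5) and (6) and are annihilated by a power of $e_1(\partial)-\lambda$. We claim that
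$$F\longmapsto\big(f_j(0;s)=F(0^{(j)},s)\big)_{0\le j\le n}\tag{19}$$
is an isomorphism from $\mathcal F_\lambda$ to $\mathcal E_\lambda$.

If $F\in\mathcal F_\lambda$, then $F(\theta+t\mathbf 1)$ is $e^{\lambda t}$ times a polynomial in $t$. By (7), the image of $F$ lies in $\mathcal E_\lambda$. The map is injective, because every line $\theta+\mathbb R\mathbf 1$ in $\Omega_n$ meets the domain of $f_0(0;\cdot)$ in an interval.

Conversely, a vector in $\mathcal E_\lambda$ generates a solution $f$ of (4) for all real $t$. Apply Theorem 1 from the initial time $-M$. For $t>\tau-M$, this gives $f_j(t;s)=F_M(t^{(j)},s)$, where
$$F_M(\theta)=\sum_{k=0}^n\frac{\kappa^{n-k}}{[k]!}\int_{\tau>u_1>\dots>u_{n-k}>0}G_n\big(\theta+M\mathbf 1\,\big|\,u,0^{(k)}\big)f_k(-M;u-\tau-M)\,du .$$
In the region $\theta_n+M>(p+1)\tau$, a quantity $w_i$ can vanish only if $m_i>p$. By Lemma 1(a), the kernel is $C^p$ there, with local bounds uniform in $u$. Hence $F_M$ is $C^p$ there. By Lemma 1(b) and continuity, it satisfies those equations in (5) and (6) that have order at most $p$.

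The case $j=0$ shows that, on any compact set, $F_M$ is independent of $M$ for large $M$. The resulting function $F$ is therefore smooth and satisfies (5) and (6). Since $T_n(t)$ acts as translation by $t\mathbf 1$, we have $F\in\mathcal F_\lambda$. This proves the claim.

In particular, $\mathcal F_\lambda$ is finite-dimensional. It is also a $\Lambda$-module, because symmetric differential operators preserve (6) and commute with composition by $\rho$.

*Step 3: An algebraic uniqueness statement.* Let $\mu$ be a linear functional on $\mathbb C[z_1,\dots,z_n]$. Suppose that it vanishes on $\Lambda$, and on $b_iP$ whenever $P$ is symmetric in $z_i,z_{i+1}$. We show that $\mu=0$.

Let $P^{(i)}$ be $P$ with $z_i$ and $z_{i+1}$ exchanged, and put
$$\mathcal T_iP=qP-b_i\,\frac{P-P^{(i)}}{z_{i+1}-z_i}.$$
For $c=0$, these are the Demazure–Lusztig operators. They satisfy the braid relations and $(\mathcal T_i-q)(\mathcal T_i+1)=0$ [20, Section 4.3]. For $q\ne1$, translating all variables by $c/(1-q)$ removes $c$. The relations for $q=1$ follow by continuity.

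Let $\mathcal T_\sigma$ be the product along a reduced word for $\sigma$, and let $\Sigma=\sum_\sigma\mathcal T_\sigma$. For each $i$, the sum $\Sigma$ has the left factor $1+\mathcal T_i$. Hence $\mathcal T_i\Sigma=q\Sigma$, which means that $\Sigma P$ is symmetric. The hypothesis on $\mu$ gives $\mu\circ\mathcal T_i=q\mu$. Therefore
$$0=\mu(\Sigma P)=\sum_\sigma q^{\operatorname{inv}(\sigma)}\mu(P)=[n]!\,\mu(P).$$

*Step 4: Properties of $\Phi$.* Clearly $P(\partial)\Phi_z=P(z)\Phi_z$ for $P\in\Lambda$. The function $\Phi_z$ satisfies (6), because $(z'-qz-c)\,g(z,z')$ is antisymmetric in $z,z'$.

The value $\Phi_z(0)$ is a polynomial in $z$ of degree at most zero. Letting $|z_1|\gg\dots\gg|z_n|\gg1$, we find
$$\Phi_z(0)=\sum_\sigma q^{\operatorname{inv}(\sigma)}=[n]!.$$
Grouping the terms by the variable that multiplies $\theta_1$ gives
$$\mathcal R_z(\theta):=(\partial_1+\gamma)\Phi_z(\theta)-\kappa\Phi_z(\rho\theta)=\sum_kY_k\,e^{z_k\theta_1}\,\Phi_{z\setminus z_k}(\theta_2,\dots,\theta_n).\tag{20}$$

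*Step 5: Every $F\in\mathcal F_\lambda$ comes from $\Phi$.* Let $\mathcal L_\lambda$ be the space of finite linear combinations of derivatives, of any order $\ge0$, evaluated at points $\mathbf e$ with $e_1=\lambda$. For $\ell\in\mathcal L_\lambda$, put $F_\ell(\theta)=\ell(\Phi(\theta))$. This function satisfies (6) and is annihilated by a power of $e_1(\partial)-\lambda$. Moreover,
$$P(\partial)F_\ell(0)=[n]!\,\ell(P),\qquad P\in\Lambda,\tag{21}$$
so the map $\ell\mapsto F_\ell$ is injective.

Given $F\in\mathcal F_\lambda$, define $\ell(P)=P(\partial)F(0)/[n]!$ on $\Lambda$. It vanishes on the annihilator of $F$. By Step 2, this ideal has finite codimension and contains a power of $e_1-\lambda$. By the Nullstellensatz, it contains a product of powers of maximal ideals of points with $e_1=\lambda$. Hence $\ell\in\mathcal L_\lambda$.

By (6), (21) and Step 3, all derivatives of $F-F_\ell$ vanish at $0$. The polynomial ring is a finite $\Lambda$-module, so the derivatives of $F-F_\ell$ span a finite-dimensional space. Along each segment starting at $0$, a basis of this space solves a linear differential system with zero initial value. Since $\overline\Omega_n$ is convex, $F=F_\ell$.

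*Step 6: The feedback condition.* The function $F_\ell$ satisfies (5) exactly when $\ell(\mathcal R(\theta))=0$ for all $\theta$. We claim that this is equivalent to
$$\ell(PD_p)=0\qquad\text{for all }P\in\Lambda,\ 0\le p<n.\tag{22}$$
By (20), $P(\partial)\partial_1^p\mathcal R_z(0)=[n-1]!\,PD_p$, so (22) is necessary.

Conversely, each Taylor coefficient of $\mathcal R_z$ at $\theta=0$ has the form $\sum_kY_kV(z_k;z\setminus z_k)$, where $V$ is a polynomial symmetric in its last $n-1$ variables. Such polynomials are $\Lambda$-linear combinations of $1,z_k,\dots,z_k^{n-1}$. Each Taylor coefficient is thus a $\Lambda$-linear combination of the $D_p$. As $\ell(\mathcal R(\theta))$ is entire in $\theta$, (22) is sufficient.

Polynomials realize arbitrary finite jets at finitely many points. So (22) says that the part of $\ell$ at each point $\mathbf e$ annihilates the ideal $\mathcal I=(D_0,\dots,D_{n-1})$ of the local ring $\mathcal O_{\mathbf e}$. The space of such local functionals has dimension
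$$\sup_k\ \dim\mathcal O_{\mathbf e}/(\mathcal I+\mathfrak m^k),$$
where $\mathfrak m$ is the maximal ideal. This is finite, since $\mathcal F_\lambda$ is finite-dimensional. By Nakayama's lemma, $\mathcal I$ then contains a power of $\mathfrak m$. Thus every solution is isolated, and
$$\mathcal E_\lambda\cong\mathcal F_\lambda\cong\bigoplus_{\mathbf e:\ e_1=\lambda}\big(\mathcal O_{\mathbf e}/\mathcal I\big)^*.$$
This proves (a). Taking $\ell$ to be evaluation at a solution gives the eigenvectors in (b), and Step 5 gives the rest of (b). ∎

## Appendix C. Proof of Proposition 2

Choose units with $\gamma=1$. At $U=0$ we have $Y_k=z_k+1-e^{-z_k\tau}$, so (16) says that every $z_k$ solves (1). The only root of (1) with $\operatorname{Re}z\ge0$ is $z=0$, because such a root satisfies $|z+1|\le1$. We therefore study (16) near $\mathbf e=0$.

Put $d_\pm(z)=z+1\pm e^{-z\tau}$ and $\eta(z)=zd_+(z)/d_-(z)=\sum_l\eta_lz^l$. For a nonempty index set $X$, let $\varphi[X]$ be the divided difference of $\varphi$ at the points $z_k$, $k\in X$. Expanding the products in (15) gives
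$$\sum_k\varphi(z_k)Y_k=\sum_{|X|\text{ odd}}c^{|X|-1}(\varphi d_-)[X]-\sum_{|X|\text{ even}}c^{|X|-1}(\varphi d_+)[X].$$
The function $z/d_-$ is holomorphic and nonzero at $0$. Hence the functions $\varphi=z^p/d_-$, $1\le p\le n$, form a basis modulo $\prod_k(z-z_k)$ for small $\mathbf e$. Locally, (16) is therefore equivalent, with multiplicities, to
$$\sum_{|X|\text{ odd}}c^{|X|-1}(z^p)[X]=\sum_{|X|\text{ even}}c^{|X|-1}(z^{p-1}\eta)[X],\qquad1\le p\le n.\tag{23}$$

Use the power sums $P_p=\sum_kz_k^p$, $1\le p\le n$, as coordinates. At $c=0$, (23) reads $P_p=0$. So there is a unique nearby solution, which is simple and analytic in $c$.

With $C=\binom n2$, equations (23) give $P_2=cC\eta_0+O(c^2)$ and $P_p=O(c^2)$ for $p\ge3$. For $p=1$ they give
$$P_1=c\Big(C\eta_1+(n-1)\eta_2P_1+\big(n-\tfrac32\big)\eta_3P_2\Big)+O(c^3).$$
Hence
$$\lambda=P_1=C\Big(c\eta_1+c^2\big((n-1)(\eta_1\eta_2+\eta_0\eta_3)-\tfrac12\eta_0\eta_3\big)\Big)+O(c^3).$$
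Expanding $\eta(z)=z\coth\frac12\big(z\tau+\log(1+z)\big)$, we find
$$\eta_0=2\xi,\quad\eta_1=\xi^2,\quad\eta_2=\frac{\xi^3}2-\frac{2\xi^2}3+\frac1{6\xi},\quad\eta_3=-\frac{(1-\xi)^3(1+3\xi)}{12}.$$
Thus $\eta_1\eta_2+\eta_0\eta_3=\xi^3(1-\xi)^2$. Setting $c=-\mathrm iU$ and restoring $\gamma$ gives (17).

Finally, at $U=0$ the compact operator $T_n(\tau)$ has the simple eigenvalue $1$, and the rest of its spectrum lies in a smaller disc. The anharmonicity is a bounded perturbation of $A_n$, so $T_n(\tau)$ is norm-continuous in $U$. The pole (17) therefore remains simple and dominant for small $|U|$. ∎

## References

[1] H. Ding and G. Zhang, "Quantum coherent feedback control of an $N$-level atom with multiple excitations," arXiv:2306.07787.

[2] U. Dorner and P. Zoller, "Laser-driven atoms in half-cavities," *Phys. Rev. A* 66, 023816, 2002.

[3] I.-C. Hoi et al., "Probing the quantum vacuum with an artificial atom in front of a mirror," *Nature Phys.* 11, 1045, 2015.

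[4] C.-Y. Chen et al., "Resonance fluorescence of an artificial atom with a time-delayed coherent feedback," arXiv:2603.28004.

[5] A. L. Grimsmo, "Time-delayed quantum feedback control," *Phys. Rev. Lett.* 115, 060402, 2015.

[6] H. Pichler and P. Zoller, "Photonic circuits with time delays and quantum feedback," *Phys. Rev. Lett.* 116, 093601, 2016.

[7] M. Laakso and M. Pletyukhov, "Scattering of two photons from two distant qubits: exact solution," *Phys. Rev. Lett.* 113, 183601, 2014.

[8] L. Guo, A. L. Grimsmo, A. F. Kockum, M. Pletyukhov and G. Johansson, "Giant acoustic atom: a single quantum system with a deterministic time delay," *Phys. Rev. A* 95, 053821, 2017.

[9] Y.-L. L. Fang, F. Ciccarello and H. U. Baranger, "Non-Markovian dynamics of a qubit due to single-photon scattering in a waveguide," *New J. Phys.* 20, 043035, 2018.

[10] Y. Chang, "Two-photon bound states in the continuum: a no-go theorem and long-lived quasi-bound states," arXiv:2608.16527.

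[11] F. Giovine-López, F. M. Quinteros, P. Barberis-Blostein and P. Solano, "Multiple-excitation bound states in the continuum in waveguide QED with delay," arXiv:2612.08708.

[12] V. I. Rupasov and V. I. Yudson, "Exact Dicke superradiance theory: Bethe wavefunctions in the discrete atom model," *Sov. Phys. JETP* 59, 478, 1984.

[13] Y. Xue and Y.-x. Liu, "Two-photon scattering in a waveguide by a giant atom," arXiv:2501.14464.

[14] T. Sasamoto and M. Wadati, "Exact results for one-dimensional totally asymmetric diffusion models," *J. Phys. A* 31, 6057, 1998.

[15] A. Borodin and I. Corwin, "Macdonald processes," *Probab. Theory Related Fields* 158, 225, 2014.

[16] Z. Liu, A. Saenz and D. Wang, "Integral formulas of ASEP and $q$-TAZRP on a ring," arXiv:1905.02987.

[17] E. Emsiz, E. M. Opdam and J. V. Stokman, "Periodic integrable systems with delta-potentials," *Commun. Math. Phys.* 264, 191, 2006.

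[18] M. Zheng, Y. Qiao, Y. Wang, J. Cao and S. Chen, "Exact solution of the Bose–Hubbard model with unidirectional hopping," *Phys. Rev. Lett.* 132, 086502, 2024.

[19] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*. Springer, 2000.

[20] I. G. Macdonald, *Affine Hecke Algebras and Orthogonal Polynomials*. Cambridge University Press, 2003.
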